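# MULTI-CATEGORY SUPPORT VECTOR MACHINES, HETEROSCEDASTIC GAUSSIAN DATA AND LONG SOLUTION PATHS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Path algorithms for the $L_1$-norm multi-category support vector machine (L1MSVM) spend one iteration on each joint of a piecewise linear path. With $n$ observations, $p$ features and $k$ classes, the number of joints has been estimated at $O(\min(n,p)k)$. We show that this estimate fails on random data, namely Gaussian classes of equal size, each observed at two different noise levels. Suppose the classes are large enough and $p/n$ exceeds a threshold depending on $k$. Then, with any prescribed probability below one, the path has at least a constant times $(nk)^{3/2}\sqrt{\log(p/n)}$ joints. The constant does not depend on $n$, $p$ or $k$. The joints that we count lie in one stretch of the path, and are those at which the training loss changes slope. For these joints we prove a matching upper bound as $p\to\infty$ with $n$ and $k$ fixed.

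*Key words and phrases:* Average-case complexity, $L_1$-norm, lower bound, parametric linear programming, regularization path.

## 1. Introduction

The $L_1$-norm multi-category support vector machine (L1MSVM) classifies and selects features in a single step. It is meant for problems in which features far outnumber observations, and it has a tuning parameter that must be chosen from the data. Wang and Shen (2006) gave an algorithm that follows its solution over all values of this parameter, extending the binary algorithm of Zhu, Rosset, Hastie and Tibshirani (2003). The solution is piecewise linear, and each joint costs one iteration. From experience, Wang and Shen put the number of joints at roughly $O(\min(n,p)k)$. Their estimate of the running time rests on this figure.

Such algorithms are instances of the parametric simplex method (Yao and Lee (2014)), for which Pang, Vanderbei, Liu and Zhao (2017) also report nearly linear iteration counts in sparse problems. Exponentially long paths are known for the $L_2$-norm SVM (Gärtner, Jaggi and Maria (2012)) and for the Lasso (Mairal and Yu (2012)). Those examples are finely tuned, and for the Lasso a little noise makes the length polynomial (Li and Singer (2018)). They leave room for a linear rule on random data.

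In this article, we show that L1MSVM obeys no such rule. For large balanced Gaussian classes with two noise levels, and $p/n$ above a threshold depending on $k$, the number of joints is at least of order
$$(nk)^{3/2}\sqrt{\log(p/n)}.$$
This is superlinear in both $n$ and $k$, and it keeps growing with $p$ after $p$ has passed $n$. For the joints that we count, the order is exact as $p\to\infty$.

The closest earlier result is due to Borgwardt (1987). A planar projection of a polyhedron defined by $p$ independent Gaussian constraints in $d$ variables has on average order $d^{3/2}\sqrt{\log p}$ vertices as $p\to\infty$. See Bach and Huiberts (2025) for later work on randomly perturbed programs. These results require independent constraints that are random in all directions. In the dual of L1MSVM there are about $nk$ variables, but a feature supplies only $n$ random numbers. They are shared by $k(k-1)$ constraints, each involving just two classes. Our lower bound shows that Borgwardt's order with $d=nk$ is reached nonetheless, and already when $p$ is proportional to $n$.

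Section 2 describes the classifier and the data. Section 3 states the bounds and their computational consequence, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Methodology

### 2.1. The classifier and its joints

Let $(x_i,y_i)\in\mathbb R^p\times\{1,\ldots,k\}$, $i=1,\ldots,n$, be the sample. Let $w$ be a $p\times k$ matrix with columns $w_c=(w_{c,1},\ldots,w_{c,p})^T$, and let $b\in\mathbb R^k$. We always impose $\sum_cw_c=0$ and $\sum_cb_c=0$. Call $(i,c)$ a *cell* if $c\ne y_i$. The loss is that of Lee, Lin and Wahba (2004), scaled as in Wang and Shen (2006):
$$l(w,b)=\sum_{\text{cells}}[R_{ic}]_+,\qquad R_{ic}=w_c^Tx_i+b_c+1. \tag{2.1}$$
L1MSVM minimizes (2.1) subject to $\|w\|_1=\sum_{c,j}|w_{c,j}|\le s$. Write $l^*(s)$ for the minimum.

The *joints* are $s=0$ and the values of $s$ at which the path algorithm has to update its direction, its set of nonzero coefficients, or its set of zero residuals. Between two joints, $l^*$ is affine. Consider
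$$V(\lambda)=\min_{w,b}\{l(w,b)+\lambda\|w\|_1\}=\min_{s\ge0}\{l^*(s)+\lambda s\}. \tag{2.2}$$
The slope of each linear piece of $V$ is either $0$ or a point at which $l^*$ changes slope. Hence every solution path has at least as many joints as $V$ has pieces, whether or not the solution is unique.

### 2.2. The data

Fix $\tau>1$ and $\nu\ge0$. Each class has $m$ *quiet* and $m$ *noisy* observations, so $n=2mk$. The class means $\mu_1,\ldots,\mu_k$ are independent $N(0,\nu^2m^{-1}I_p)$ vectors. Given the means, the observations are independent, with
$$x_i\sim N(\mu_{y_i},I_p)\ \text{ if $i$ is quiet},\qquad x_i\sim N(\mu_{y_i},\tau^2I_p)\ \text{ if $i$ is noisy}. \tag{2.3}$$
One may think of microarrays run in two batches of different quality. If $\nu=0$, all features are irrelevant. If $\nu>0$, each carries a weak signal.

## 3. Solution Path

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Define $L$ by $p\bar\Phi(L)=c_*m$, where $c_*\in(0,1)$ is an absolute constant fixed in the proof of Lemma 1. For $a$ in the closed middle third of $[\tau^{-2},1]$, put
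$$r^2=2m\{1+\tau^2a^2+\nu^2(1+a)^2\},\qquad \lambda=Lr/2. \tag{3.1}$$
As $a$ varies, $\lambda$ fills an interval $I$. The ratio of its endpoints exceeds one and depends only on $\tau$ and $\nu$. Let $N$ be the number of linear pieces of $V$ on $I$.

**Theorem 1.** *Fix $\tau>1$, $\nu\ge0$ and $\varepsilon>0$. There are $c_0>0$ and $m_0$, depending only on these three numbers, and for each $k\ge2$ there is a number $\gamma_k=\gamma_k(\tau,\nu,\varepsilon)$, with the following property. Under (2.3), if $m\ge m_0$ and $p\ge\gamma_kn$, then with probability at least $1-\varepsilon$,*
$$N\ \ge\ c_0\,(nk)^{3/2}\sqrt{\log(p/n)}.$$
*In that event, every solution path of L1MSVM has at least this many joints.*

Since $\gamma_k$ depends on $k$, one could suspect that the factor $k^{3/2}$ only reflects some faster growth in $p$. The next result rules this out.

**Theorem 2.** *There is a constant $C$, depending only on $\tau$ and $\nu$, such that under (2.3), for all fixed $k\ge2$, $m\ge2$ and $\varepsilon>0$,*
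$$\limsup_{p\to\infty}P\Big(N>C\varepsilon^{-1}(nk)^{3/2}\sqrt{\log p}\Big)\le\varepsilon .$$

**Remark A.** Wang and Shen (2006) perturb the intercept column to remove degeneracy. A sufficiently small perturbation cannot reduce $N$. Indeed, the objective in (2.2) grows at least linearly in $(w,b)$, so the perturbed value function converges to $V$ as the perturbation vanishes. By concavity, its slopes converge at interior points of the $N$ pieces, and they are eventually distinct.

**Remark B.** The long path does not come from a failure to learn. If $\nu>0$ and $k$ is fixed, the expected generalization error at each $\lambda\in I$ is arbitrarily small for large $m$ and $p/n$. This is verified after the proof of Theorem 1.

### 3.1. Outline of the argument

On each piece of $V$, the dual solution divided by $\lambda$ moves along a line. The piece ends no later than the moment when the constraint of an unused feature becomes tight. Over $I$, the dual solution stays close to an explicit smooth curve, and a point moving along that curve would meet about $nkL$ constraints. We show that the actual solution moves at least of order $\sqrt{nk}\asymp k\sqrt m$ times faster.

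The factor $\sqrt m$ comes from the near-singularity of square Gaussian systems, as in Rudelson and Vershynin (2008). The factor $k$ is specific to the multi-category problem. A selected feature typically involves only two classes, and we must show that disturbing it affects a positive fraction of all pairs of classes. We deduce this from a property of tournaments on four classes.

### 3.2. Computational complexity

Under the conditions of Theorem 1, the number of iterations exceeds $\min(n,p)k$ by a factor of order at least $\sqrt{nk\log(p/n)}$. The bound concerns the path itself. It therefore applies to every algorithm that lists the joints, however the linear algebra within an iteration is organized.

## 4. Conclusions

On the Gaussian data (2.3), with large classes and large $p/n$, the L1MSVM path is longer than the linear rule predicts in each of $n$, $k$ and $p$. The threshold $\gamma_k$ is not explicit, so the theorems do not predict the count for a particular small data set. The proof needs $\tau>1$, and it does not cover the equal-variance simulation of Wang and Shen (2006). Theorem 2 concerns only the stretch $I$ and the limit $p\to\infty$. We have not proved an upper bound for the whole path.

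## Appendix

**Conventions.** The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $\tau,\nu,\varepsilon$. The constant in $O_k(\cdot)$ may also depend on $k$. We write $o(1)$ for a quantity that tends to zero as $L\to\infty$ with $k$ fixed, uniformly in $m$ and $\lambda\in I$. Throughout, $m_0$ and $\gamma_k$ are taken large enough; in particular, $L\ge\sqrt{\log(p/n)}$. Norms without a subscript are Euclidean. We use that $\bar\Phi$ is log-concave and that $x\le\phi(x)/\bar\Phi(x)\le x+1/x$ for $x>0$.

We also use two published inequalities.

**(G)** (Gordon (1988), in the form of Thrampoulidis, Oymak and Hassibi (2015).) Let the matrix $G$ and the vectors $Z,Z'$ be independent and standard Gaussian. Let $u$ and $\xi$ range over compact sets of unit vectors, and let $\Psi$ be continuous. Then
$$P\big(\min_u\max_\xi\{\xi^TGu+\Psi(u)\}<x\big)\le2P\big(\max_\xi\xi^TZ+\min_u\{u^TZ'+\Psi(u)\}\le x\big).$$

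**(CW)** (Carbery and Wright (2001).) If $Q\ge0$ is a quadratic polynomial in a log-concave random vector, then $P(Q<\delta EQ)\le C\sqrt\delta$ for an absolute constant $C$.

**Duality.** The columns of the design matrix are independent $N(0,K)$ vectors. Here $K$ is block diagonal by class, with eigenvalues in $[1,\tau^2+2\nu^2]$. Write the design as $SX$, where $S=K^{1/2}$ and $X$ is standard Gaussian with columns $X_j$.

For an $n\times k$ matrix $v$, let $B_{cc'}v=S(v_c-v_{c'})$. For a pair $e=\{c<c'\}$, write $B_e=B_{cc'}$ and $\|v\|_e=\|B_ev\|$. Let $\mathcal D$ be the set of $n\times k$ matrices that have entries in $[0,1]$, vanish off the cells, and have equal column sums. Linear programming duality gives
$$V(\lambda)=\max\Big\{\sum\alpha_{ic}:\ \alpha\in\mathcal D,\ \ |X_j^TB_e\alpha|\le2\lambda\text{ for all }j,e\Big\}. \tag{A.1}$$
For an optimal $\alpha$, put $A_e=B_e\alpha$ and $L_e=2\lambda/\|A_e\|$.

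At an optimum, $\alpha_{ic}=1$ if $R_{ic}>0$, and $\alpha_{ic}=0$ if $R_{ic}<0$. If feature $j$ is used, its scores $X_j^TS\alpha_c$ have range $2\lambda$. Moreover, $w_{c,j}$ can be positive only at a smallest score and negative only at a largest score.

Say that $j$ has *type* $e=\{c<c'\}$ if $w_{c,j}$ and $w_{c',j}$ are its only nonzero coefficients. In that case choose $\tilde X_j=\pm X_j$ so that $\tilde X_j^TA_e=2\lambda$. The feature contributes $-\theta_j\tilde X_j$ to $Xw_c$ and $\theta_j\tilde X_j$ to $Xw_{c'}$, with a weight $\theta_j>0$.

**A reference point.** Fix $\lambda\in I$, with $a$ and $r$ as in (3.1). Let $h_i=1$ for quiet $i$ and $h_i=a$ for noisy $i$. Let $h^{(c)}$ agree with $h$ on class $c$ and vanish elsewhere. Put
$$\alpha^0_c=h-h^{(c)},\qquad A_e^0=B_e\alpha^0,\qquad V^0=\sum\alpha^0_{ic}.$$
The vectors $Sh^{(c)}$ are orthogonal with squared norm $r^2/2$, so $\|A^0_e\|=r$.

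The number $\kappa_i=(Kh)_i$ equals $\kappa_-=1+\nu^2(1+a)$ for quiet $i$ and $\kappa_+=\tau^2a+\nu^2(1+a)$ for noisy $i$. Note that $\kappa_+-\kappa_-\gtrsim1$. If $v$ vanishes off the cells, then
$$\langle B_{cc'}\alpha^0,B_{cc'}v\rangle=\sum_{y_i=c'}\kappa_iv_{ic}+\sum_{y_i=c}\kappa_iv_{ic'}. \tag{A.2}$$
Sum this over pairs with $v=\alpha-\alpha^0$, which is nonpositive on quiet cells. The result is
$$2\kappa_+(V-V^0)+\sum_e\|A_e-A^0_e\|^2\le\sum_e(\|A_e\|^2-r^2). \tag{A.3}$$

### Proof of Theorem 1

**Location of the solution.**

**Lemma 1.** *With probability $1-O(1/m)$, for all $(w,b)$ and all $u\in\mathbb R^p$,*
$$l(w,b)+\lambda\|w\|_1-V^0\gtrsim\frac{m\sqrt k}{L}\sum_c\|w_c\|, \tag{A.4}$$
$$\|Xu\|\le L\|u\|_1+3\sqrt n\,\|u\|. \tag{A.5}$$

*Proof.* Form $\lfloor m/2\rfloor$ disjoint couples $(i,i')$ of noisy observations in each class. There are $n'=(k-1)\lfloor m/2\rfloor$ couples outside class $c$. The corresponding row differences of $X$, divided by $\sqrt2$, form a standard Gaussian matrix $X^{(c)}$. The contrast of a couple is an eigenvector of $S$ with eigenvalue $\tau$, and it is orthogonal to every $h^{(c')}$. So $X^{(c)}$ is independent of $X^TS\alpha^0$.

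Put $L'=\phi(L)/\bar\Phi(L)$. For each $c$ and each couple outside class $c$, add $\pm r/(\tau L'\sqrt{2n'})$ to $\alpha^0_{ic}$ and subtract it from $\alpha^0_{i'c}$. The amount is $o(1)$, so the resulting matrix $\alpha'$ lies in $\mathcal D$. Therefore $l(w,b)\ge V^0+\langle\alpha',SXw\rangle$.

Choose the best signs. Since $\sum_cw_{c,j}=0$, we may also center the scores $X_j^TS\alpha^0_c$ of each feature at their midrange. The left side of (A.4) is then at least
$$\frac r{L'}\sum_c\Big\{\frac{\|X^{(c)}w_c\|_1}{\sqrt{n'}}+\sum_j\delta_{jc}|w_{c,j}|\Big\},\qquad \delta_{jc}=\frac{L'}2\Big(L-\max_{c'}\frac{|X_j^TB_{cc'}\alpha^0|}r\Big).$$
By log-concavity, for every real $x$,
$$P(\delta_{jc}<x)\le2(k-1)\bar\Phi(L-2x/L')\le2(k-1)e^{2x}c_*m/p.$$
Let $Z\in\mathbb R^{n'}$ and $Z'\in\mathbb R^p$ be independent standard Gaussian vectors. The last bound shows that $\sum_j(|Z'_j|-\delta_{jc})_+^2$ has mean and variance at most an absolute constant times $c_*n'$. Fix $c_*$ so that the mean is at most $n'/50$. With probability $1-O(1/n')$, the sum is at most $n'/25$ and $\|Z\|_1\ge3n'/4$.

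Apply (G), given the $\delta_{jc}$, with $\xi\in\{\pm1/\sqrt{n'}\}^{n'}$. With probability $1-O(1/n')$, the expression in braces is at least $\sqrt{n'}\|w_c\|/2$ for all $w_c$. A union bound over $c$ proves (A.4).

For (A.5), consider the supremum of $\xi^TXu-L\|u\|_1$ over $\|\xi\|=1$ and $\|u\|\le1$. Compare it with that of $\xi^TZ+u^TZ'-L\|u\|_1$, where now $Z\in\mathbb R^n$. The Sudakov–Fernique inequality bounds its mean by
$$\sqrt n+E\|(|Z'|-L)_+\|\le\sqrt n+(4p\bar\Phi(L)/L^2)^{1/2}\le2\sqrt n.$$
It is 1-Lipschitz in $X$, so it exceeds $3\sqrt n$ with probability at most $e^{-n/2}$. ∎

For $e=\{c,c'\}$ and a third class $c''$, let $C_{e,c''}=S(\alpha_{c''}-(\alpha_c+\alpha_{c'})/2)$. Call $Z\in\mathbb R^n$ *central for $e$* if $|Z^TC_{e,c''}|\le\lambda/5$ for every third class. If, in addition, $|Z^TA_e|\ge\lambda$, then $e$ is the unique pair maximizing $|Z^TA_f|$.

At $\alpha^0$, the vector $C_{e,c''}$ is orthogonal to $A_e$ and has squared norm $3r^2/4$. Hence, if $\|\alpha-\alpha^0\|=o(\sqrt m)$, a standard Gaussian $Z$ satisfies
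$$P(Z\text{ is central for }e\mid Z^TA_e=x)=1-o(1)\quad\text{uniformly in }|x|\le3\lambda. \tag{A.6}$$

**Lemma 2.** *With probability at least $1-2\varepsilon$, (A.5) holds, and the lexicographically largest optimal $\alpha$ and every optimal $(w,b)$ satisfy the following.*

*(a) $\|\alpha-\alpha^0\|=O_k(\sqrt m/L)$.*

*(b) Only $O_k(m/L^2)$ columns have $|X_j^TA_e|=2\lambda$ for some $e$ without being central for $e$.*

*(c) $b=o(1)$, $\|w\|=o(1)$, and $Xw_c=S(kh^{(c)}-h)/\kappa_++o(\sqrt m)$. All but $o(m)$ noisy cells have $0<\alpha_{ic}<1$, and all but $o(m)$ quiet cells have $R_{ic}>0$.*

*(d) For at least 99% of the pairs $e$, $\phi(L_e)\gtrsim Lm/p$ and there are $\gtrsim m$ features of type $e$.*

*Proof.* Let $q/p$ be the probability, given $X$, that a fresh column violates a constraint of (A.1) at $\alpha$. We use the sampling argument of Clarkson (1995). Among $p+1$ columns, at most $n(k-1)$ change the lexicographic optimum when deleted, since that many constraints determine it. By exchangeability, $Eq\le nk$. We work on the event that $q\le nk/\varepsilon$ and Lemma 1 holds.

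*(a)* Put $q_e=2p\bar\Phi(L_e)\le q$ and $D_e=L^2(\|A_e\|^2/r^2-1)$. If $D_e>0$, then
$$0<L^2-L_e^2\le2\log\frac{q_e}{2c_*m}=O_k(1),\qquad D_e=\frac{L^2}{L_e^2}(L^2-L_e^2)\lesssim \frac{q_e}m.$$
Since $V\ge V^0$, (A.3) gives $\|A_e-A_e^0\|=O_k(\sqrt m/L)$. This implies (a), because $\alpha_{ic}=\alpha_{ic}-\alpha_{iy_i}$.

Now (A.6) shows that the violations of different pairs are nearly disjoint, so
$$q=(1-o(1))\sum_eq_e. \tag{A.7}$$
Hence $\sum_e[D_e]_+\lesssim k^2$. Also $\sum_eD_e\ge0$, by (A.3). Using (A.3) and (A.4) once more, we get
$$\sum_e|D_e|\lesssim k^2,\qquad V-V^0\lesssim\frac{k^2m}{L^2},\qquad\sum_c\|w_c\|\lesssim\frac{k^{3/2}}L. \tag{A.8}$$

*(b)* Such a column has inner product at least $1.01Lr$ with one of the vectors $\pm A_e\pm C_{e,c''}/10$. These vectors have norm at most $1.004r$. The dual form of (A.5) says that $\|(|X^T\xi|-L)_+\|\le3\sqrt n$ for every unit vector $\xi$. So each of these vectors accounts for at most $9n/(0.005L)^2$ columns.

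*(c)* A used feature without a type is among those counted in (b). By (A.8) and Cauchy–Schwarz, such features have total $L_1$-norm $O_k(\sqrt m/L^2)$. By (A.5), they contribute $o(\sqrt m)$ to $Xw$.

Let $\theta^e$ be the vector of weights of type $e$, and put $\beta_e=L\|\theta^e\|_1/r$. We have $\beta_e=O_k(1)$, since $\lambda\|w\|_1\le nk$. The sum $\sum\theta_j\tilde X_j$ over type $e$ has component $L_e\|\theta^e\|_1$ along $A_e$. By (A.5) and (A.8), its norm is at most $L\|\theta^e\|_1+o(\sqrt m)$. Since $L_e/L=1+o(1)$,
$$\sum_{j\text{ of type }e}\theta_j\tilde X_j=\beta_eA^0_e+o(\sqrt m). \tag{A.9}$$
Consequently, up to an error array of norm $o(\sqrt m)$, the residuals on the cells are
$$R_{ic}=1+b_c-\beta_{\{c,y_i\}}\kappa_i.$$

By (a), all but $o(m)$ noisy cells have $0<\alpha_{ic}<1$, and hence $R_{ic}=0$. So $1+b_c=\beta_{\{c,c'\}}\kappa_++o(1)$ for all $c\ne c'$. Exchanging $c$ and $c'$ and using $\sum_cb_c=0$, we find
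$$b=o(1),\qquad\beta_e=1/\kappa_++o(1). \tag{A.10}$$
The remaining claims of (c) follow, since $1-\kappa_-/\kappa_+\gtrsim1$.

*(d)* We have $\sum_e\|\theta^e\|\le\sqrt k\sum_c\|w_c\|\lesssim k^2/L$. So at least 99% of the pairs satisfy both $|D_e|\lesssim1$ and $\|\theta^e\|\lesssim1/L$. The first bound gives $|L_e-L|\lesssim1/L$, whence $\phi(L_e)\gtrsim\phi(L)\gtrsim Lm/p$. By the second bound and (A.10), there are at least $\|\theta^e\|_1^2/\|\theta^e\|^2\gtrsim m$ features of type $e$. ∎

**Conditioning on the solution.** Every solvable linear program has a strictly complementary optimal pair (Goldman and Tucker (1956)). Here this means two things. First, $0<\alpha_{ic}<1$ exactly on the cells where $R_{ic}=0$. Second, the scores of each feature $j$ lie in an interval of length $2\lambda$, and are at its ends exactly where $w_{c,j}\ne0$.

The *pattern* $\pi$ records the signs of the $R_{ic}$ and $w_{c,j}$ in such a pair. Let $\mathcal E_+$, $\mathcal E$ and $\mathcal E_-$ be the cells with positive, zero and negative residual. Given $\pi$, restrict $w$ to its support, and set $\alpha=1$ on $\mathcal E_+$ and $\alpha=0$ on $\mathcal E_-$. Let $z$ consist of the free coordinates of $(w,b)$ and the entries of $\alpha$ on $\mathcal E$.

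Every optimal pair solves $F(z,X)=0$, where $F$ is the gradient in $z$ of
$$\langle\alpha,R\rangle+\lambda\sum\operatorname{sign}_\pi(w_{c,j})\,w_{c,j}.$$
The map $F$ is affine in $X$. Its derivative in $z$ is
$$F_z=\begin{pmatrix}0&M^T\\M&0\end{pmatrix},$$
where $M=M(X)$ is the linear part of $(w,b)\mapsto R_{\mathcal E}$. Let $\Omega_\pi$ be the open set of matrices $X$ with pattern $\pi$ and invertible $M$. On $\Omega_\pi$, the optimal pair $z(X)$ is unique and smooth.

**Lemma 3.** *(a) Apart from a null set, conclusions (a) and (c) of Lemma 2 imply that $X\in\Omega_\pi$ for some $\pi$.*

*(b) Let $\mathcal U(z)$ be a subspace of $n\times p$ matrices, depending smoothly on $z$, such that $F(z,X+\Delta)=F(z,X)$ for $\Delta\in\mathcal U(z)$. Condition on $X\in\Omega_\pi$, on $z(X)$, and on the component of $X$ orthogonal to $\mathcal U(z)$. Then the component in $\mathcal U(z)$ has density proportional to $(\det M)^21_{\Omega_\pi}$ with respect to the standard Gaussian law.*

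*Proof.* *(a)* Those conclusions imply that $w$ has rank $k-1$, that the columns of $\alpha$ are affinely independent, and that each column contains a cell of $\mathcal E$.

When $w$ has rank $k-1$, any $k-1$ of its columns are independent. Each row has at most $k-1$ cells, so $(X,w,b)\mapsto R_{\mathcal E}$ is a submersion there. By the parametric form of Sard's theorem, for almost every $X$ the existence of such a zero implies that $M$ is onto.

Next consider the gradient in $(w,b)$ as a function of $(X,\alpha_{\mathcal E})$. Where the columns of $\alpha$ are affinely independent, varying $X$ moves its $w$-part freely and fixes its $b$-part. Varying $\alpha_{\mathcal E}$ moves the $b$-part freely. So this map is also a submersion, and the same theorem shows that $M^T$ is onto. There are only finitely many patterns.

*(b)* Take a local orthonormal frame $U(z)$ of $\mathcal U(z)$. Fix a coordinate vector $\eta$, and put $\Delta(z)=U(z)\eta$ and $X'=X+\Delta(z(X))$. If $X,X'\in\Omega_\pi$, then $z(X')=z(X)$. Differentiating the hypothesis in $z$ gives
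$$F_z(X')+F_X\Delta_z=F_z(X).$$
Also $z_X=-F_z(X)^{-1}F_X$. Hence the Jacobian of $X\mapsto X'$ is
$$\det(\mathrm{Id}+z_X\Delta_z)=\frac{\det F_z(X')}{\det F_z(X)}=\frac{(\det M(X'))^2}{(\det M(X))^2}.$$

Now draw $X$, and then draw $X'$ from the claimed conditional law. On $\{X,X'\in\Omega_\pi\}$, the density of $(X,\eta)$ is $e^{-(\|X\|^2+\|X'\|^2)/2}(\det M(X'))^2$ times a function of the conditioning variables. By the Jacobian formula, this law is invariant under $(X,\eta)\mapsto(X',-\eta)$. So $X'$ has the same law as $X$, which proves the claim. ∎

**The velocity.** Let $X\in\Omega_\pi$, with $\mathcal E_+$ nonempty. Let $\mathcal V$ be the space of matrices $v$ that are supported on $\mathcal E_+\cup\mathcal E$, have equal column sums, and take a common value $\chi(v)$ on $\mathcal E_+$. The *equations of a used feature* $j$ require $X_j^TSv_c$ to be the same for all $c$ with $w_{c,j}\ne0$. Since $M$ is invertible, exactly one $v^*\in\mathcal V$ with $\chi(v^*)=1$ satisfies all these equations.

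Suppose $(w,b)$ is also optimal at $\lambda'$, with dual solution $\alpha'$. By complementary slackness, $\alpha'/\lambda'-\alpha/\lambda$ lies in $\mathcal V$ and satisfies the equations. Thus
$$\frac{\alpha'}{\lambda'}=\frac\alpha\lambda+\Big(\frac1{\lambda'}-\frac1\lambda\Big)v^*. \tag{A.11}$$
Let $|v|_e$ be the norm of the projection of $B_ev$ on $A_e^\perp$. We shall bound $|v^*|_e$ from below for many pairs.

Split the features of each type into consecutive triples, leaving out at most two. For a triple $t$ of type $e$, let $Y_t$ be the $n\times3$ matrix of its columns $\tilde X_j$. Its three weights are almost surely distinct, because they are rational functions of $X$ and rescaling one column rescales only its own weight. Let $\psi_t$ be the normalized cross product of $(1,1,1)$ with the vector of weights. Put $G_t=Y_t\psi_t$, and note that $G_t\perp A_e$.

Changing $G_t$ within $A_e^\perp$, with $Y_t-G_t\psi_t^T$ fixed, changes neither $Xw$ nor $Y_t^TA_e$. So Lemma 3(b) applies to these changes. Let $\mathcal F$ be the resulting conditioning, including $\pi$. Given $\mathcal F$, the $G_t$ have density proportional to
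$$(\det M)^2\prod_t1\{G_t\in\mathcal Q_t\} \tag{A.12}$$
with respect to independent standard Gaussian laws on the spaces $A_e^\perp$. Here $\mathcal Q_t$ is the convex set on which the three features satisfy $|X_j^TC_{e,c''}|<\lambda$ for every third class.

Call $t$ *free* if $\mathcal Q_t$ contains every $G\in A_e^\perp$ with $|G^TC_{e,c''}|\le\lambda/2$ for all $c''$. A triple of central columns is free, since $\sqrt3/5+1/2<1$.

Let $\xi_e$ be the sum of the $\tilde X_j$ over all triples of type $e$. Call $e$ *rich* if it has at least $m_1$ free triples and
$$\phi(L_e)\gtrsim Lm/p,\qquad \xi_e^TA_e\ge\tfrac12\|\xi_e\|\|A_e\|. \tag{A.13}$$
If $\xi_e$ has $n_e\gtrsim m$ terms, its component along $A_e$ is $n_eL_e$. By (A.5), its norm is at most $n_eL(1+o(1))$. So, for a suitable integer $m_1\gtrsim m$, every pair in Lemma 2(d) is rich.

Let $\mathcal G$ be the event that

- $X\in\Omega_\pi$ for some $\pi$, and Lemma 2(a) holds;
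- for all $c\ne c'$, at least $m/2$ observations $i$ of class $c'$ have $(i,c)\in\mathcal E_+$;
- at least 99% of the pairs are rich.

Then $\mathcal G$ is $\mathcal F$-measurable and $P(\mathcal G)\ge1-2\varepsilon$.

**Lemma 4.** *Given $\mathcal F$, on $\mathcal G$, the following has probability at least $1-2\varepsilon$: at least $1/32$ of all pairs $g$ are rich and satisfy $|v^*|_g\gtrsim mk$.*

*Proof.* The equations of a triple split into two $\mathcal F$-measurable equations and the equation $G_t^TB_ev=0$. Let $\mathcal V'\subset\mathcal V$ be defined by all feature equations other than those involving the $G_t$. Put $\mathcal V''=\mathcal V'\cap\{\chi=0\}$.

Since $M$ is invertible, the forms $v\mapsto G_t^TB_ev$ are a basis of the dual of $\mathcal V''$. Up to an $\mathcal F$-measurable factor, $\det M$ is their determinant. Let $(\omega_t)$ be the dual basis in $\mathcal V''$.

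If $e$ is rich and $v\in\mathcal V'$, then $\xi_e^TB_ev=0$. By (A.13),
$$|v|_e\le\|v\|_e\le2|v|_e. \tag{A.14}$$
Select the first $m_1$ free triples of each rich pair. Arrange them in $m_1$ *layers*, each containing one triple of every rich pair.

*Step 1: coordinates on which $v^*$ depends linearly.* For a rich pair $e=\{c<c'\}$, let $\mathcal P$ be the set of $i$ in class $c'$ with $(i,c)\in\mathcal E_+$. The vector $S^{-1}1_{\mathcal P}$ has norm at most $\sqrt{|\mathcal P|}$, and its inner product with $B_ev$ is $|\mathcal P|\chi(v)$.

Subtract the multiple of $\xi_e$ that makes it orthogonal to $A_e$. By (A.13), its norm at most triples. Normalizing gives a unit vector $u_e\perp A_e$ with
$$u_e^TB_ev=\rho_e\chi(v)\quad(v\in\mathcal V'),\qquad\rho_e\gtrsim\sqrt m.$$

For each selected triple put $\zeta_t=u_e^TG_t$. Neither $\det M$ nor the $\omega_t$ depend on these coordinates. Moreover,
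$$v^*=v^{**}-\sum_{t\text{ selected}}\rho_{e(t)}\zeta_t\omega_t, \tag{A.15}$$
where $e(t)$ is the type of $t$ and $v^{**}$ does not depend on them either. By (A.12), given everything else, the $\zeta_t$ are independent standard normal variables truncated to intervals. Call $t$ *open* if its interval contains $[-1,1]$. Then $\operatorname{Var}\zeta_t\gtrsim1$.

*Step 2: resampling one triple.* Let $t$ be selected, and fix $\mathcal F$ and all the other $G$'s. Then $G_t$ has density proportional to $(G^Tu)^21_{\mathcal Q_t}$ with respect to the Gaussian law, for some unit vector $u\perp A_e$. As $t$ is free, $\mathcal Q_t$ has Gaussian measure at least $1/2$, so the normalizing constant is bounded below. By Cauchy–Schwarz, an event of Gaussian probability $\delta$ has conditional probability $O(\sqrt\delta)$.

In particular, $t$ is open with probability $1-o(1)$, because $\|C_{e,c''}\|\lesssim\lambda/L$. Also $|\omega_t|_e=1/|G_t^Tu|$. So for $0<\delta<1$, with probability $1-O(\sqrt\delta)$,
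$$\|\omega_t\|_e\ge\delta. \tag{A.16}$$

Let $t'\ne t$ be selected, of type $f$, and let $g$ be any pair. We claim that with probability $1-O(\sqrt\delta)$,
$$\|\omega_t\|_g\ge\frac{\delta^2}4\,\|\omega_t\|_f\,\frac{\|\omega_{t'}\|_g}{\|\omega_{t'}\|_f}. \tag{A.17}$$
Fix all the $G$'s except $G_{t'}$. The forms other than those of $t$ and $t'$ vanish on a plane in $\mathcal V''$. Choose a basis $v_1,v_2$ of this plane on which the form of $t$ takes the values $1,0$. We may arrange that $|v_2|_f=1$ and that $v_1,v_2$ are orthogonal for $|\cdot|_f$. Then $\omega_{t'}$ is a multiple of $v_2$.

If $|v_1|_f=0$, the right side of (A.17) vanishes by (A.14). Otherwise $\omega_t=v_1-\varrho|v_1|_fv_2$, where $\varrho$ is standard Cauchy under the Gaussian law of $G_{t'}$. Unless $\varrho$ lies in a certain interval of length $2\delta$, we have $\|\omega_t\|_g\ge\delta|v_1|_f\|v_2\|_g$. Unless $|\varrho|>1/\delta$, (A.14) gives $\|\omega_t\|_f\le4|v_1|_f/\delta$. Since $\|v_2\|_f\ge1$, this proves (A.17).

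*Step 3: four classes.* Let $k\ge4$. Take a layer and four classes whose six pairs are rich. Write $\omega_e$ for the vector of the triple of type $e$ in this layer, and $\bar e$ for the complement of $e$ among the four classes. Suppose the six triples are open, and that (A.16) and (A.17) hold for all choices among these pairs. We show that
$$\|\omega_e\|_{\bar e}\ge\delta^3/64\quad\text{for at least one of the six pairs }e. \tag{A.18}$$

This is immediate if $\|\omega_e\|_{\bar e}\ge\|\omega_e\|_e/4$ for some $e$. Otherwise, by the triangle inequality, each $e$ has an endpoint $c$ such that
$$\|\omega_e\|_{\{c,c''\}}\ge\|\omega_e\|_e/4\quad\text{for both }c''\in\bar e.$$
Orient $e$ towards such an endpoint. The resulting tournament contains a directed path $c_1\to c_2\to c_3$. Let $c_4$ be the fourth class, and take
$$e=\{c_1,c_2\},\qquad f=\{c_2,c_3\},\qquad g=\{c_3,c_4\}=\bar e.$$
Then $\|\omega_e\|_f\ge\delta/4$ and $\|\omega_f\|_g\ge\|\omega_f\|_f/4$. Now (A.17) gives (A.18).

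*Step 4: counting.* At most 6% of the sets of four classes contain a pair that is not rich. Choose $\delta$ small, depending only on $\varepsilon$. By Step 2 and Markov's inequality, with probability at least $1-\varepsilon$, Step 3 applies to at least $3/4$ of all choices of a layer and four classes.

Each such choice corresponds to six ordered couples $(e,g)$ of disjoint pairs. So (A.18) holds, with an open triple and a rich $g=\bar e$, for at least $1/8$ of all choices of a layer and disjoint $(e,g)$. It follows that at least $1/16$ of all pairs $g$ are rich and satisfy
$$\#\{t\text{ open}:\|\omega_t\|_g\ge\delta^3/64\}\gtrsim mk^2. \tag{A.19}$$
For $k\le3$, all pairs are rich, and the same conclusion follows from (A.16) with $g=e$.

These events do not depend on the $\zeta_t$. Condition on everything else. For such a pair $g$, (A.14), (A.15) and (A.19) give
$$E|v^*|_g^2\ge\sum_t\rho_{e(t)}^2\operatorname{Var}(\zeta_t)\,|\omega_t|_g^2\gtrsim m^2k^2.$$
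The vector $(\zeta_t)$ is log-concave. By (CW) and Markov's inequality, with probability at least $1-\varepsilon$, at least half of these pairs have $|v^*|_g\gtrsim mk$. ∎

**The pieces are short.** Condition now on $X\in\Omega_\pi$ and on the used columns. They determine $\alpha$, $v^*$ and $\mathcal G$. Assume $\mathcal G$ and the conclusion of Lemma 4, which we write as $|v^*|_g\ge c_1mk$. At least $p-nk\ge p/2$ columns are unused. They are independent standard Gaussian vectors conditioned on $\max_e|Z^TA_e|<2\lambda$.

Put $\eta=C_1/(k^3m^{3/2}L)$. For each pair $g$ supplied by Lemma 4, consider the event
$$2\lambda-c_1\eta mk<Z^TA_g<2\lambda,\qquad Z\text{ is central for }g,\qquad|Z^TB_gv^*|\ge|v^*|_g.$$
Given $Z^TA_g$, the last condition has Gaussian probability at least $0.3$. By (A.6) and (A.13), the event has Gaussian probability
$$\gtrsim\frac{\eta mk}{\sqrt m}\cdot\frac{Lm}p.$$
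These $\gtrsim k^2$ events are disjoint, and each implies $\max_e|Z^TA_e|<2\lambda$. So each unused column falls in one of them with probability $\gtrsim C_1/p$. For large $C_1\lesssim1$, some column does so with probability at least $1-\varepsilon$.

That column violates a constraint of (A.1) at $\alpha+\eta v^*$ or at $\alpha-\eta v^*$. By (A.11), $(w,b)$ cannot be optimal at both $\lambda/(1+\eta)$ and $\lambda/(1-\eta)$. If $V$ were affine between these points, $(w,b)$ would be optimal at both. Hence, for each $\lambda\in I$, with probability at least $1-5\varepsilon$, $V$ has a breakpoint within $2\eta\lambda$ of $\lambda$.

By Fubini's theorem and Markov's inequality, with probability at least $1-10\varepsilon$ this holds on half the length of $I$. Then
$$N\gtrsim1/\eta\gtrsim(nk)^{3/2}L.$$
Replacing $\varepsilon$ by $\varepsilon/10$ proves Theorem 1. ∎

**Verification of Remark B.** Let $1_{c'}$ be the indicator vector of class $c'$. Given the design, $\mu_{c'}^Tw_c$ is Gaussian, with variance at most $\nu^2\|w_c\|^2/m$. On the event of Lemma 2, its mean is
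$$\frac{\nu^2}m1_{c'}^TK^{-1}SXw_c=\frac{\nu^2(1+a)}{\kappa_+}\,(k1\{c=c'\}-1)+o(1).$$
Since $b$ and $\|w\|$ are $o(1)$, a new observation is classified correctly with conditional probability $1-o(1)$.

### Proof of Theorem 2

Now $m$ and $k$ are fixed and $p\to\infty$, so $L^2\sim2\log p$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $m$ and $k$, while $\lesssim$ depends only on $\tau$ and $\nu$. As in Borgwardt (1987), we integrate over possible bases.

**Reduction.** Call a matrix *round* if $\max_j|X_j^T\xi|$ lies within $(1\pm\eta_p)L$ for every unit vector $\xi$. Let $\eta_p\to0$ slowly. With probability tending to one, $X$ and all matrices obtained from it by deleting one column are round. To see this, apply the law of Gaussian extremes to $\max_j\|X_j\|$ and to the two largest projections on each point of a finite net. Call this event $\mathcal R$.

For a round matrix, $\alpha^0/(1+\eta_p)$ is feasible and $\|A_e\|\le r/(1-\eta_p)$. So (A.3) gives $\alpha=\alpha^0+o(1)$, uniformly on $I$. A column with $|X_j^TA_e|=2\lambda$ equals $L(\pm A^0_e/r+o(1))$, and is therefore central. Thus every used feature has a type, and (A.9) holds. As before, (A.10) and Lemma 2(c) follow. In particular, $\mathcal E$ is the set of noisy cells and $\mathcal E_+$ is the set of quiet cells.

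By Lemma 3(a) and Fubini's theorem, $M$ is almost surely invertible on every piece. Put $\mathcal V_0=\mathcal V\cap\{\chi=0\}$ and $d=\dim\mathcal V_0\le k(k-1)m$. Then $\alpha\in\alpha^0+\mathcal V_0$, and exactly $d$ features are used. Since $R=0$ on $\mathcal E$,
$$\sum_j\theta_j\tilde X_j^TB_{e(j)}v=\sum v_{ic}\qquad(v\in\mathcal V_0). \tag{A.20}$$

At each breakpoint, some feature $j$ is used on one side only. There the dual path computed without feature $j$ satisfies $|X_j^TA_g|=2\lambda$ for some $g$. That path is independent of $X_j$. Rice's formula (Azaïs and Wschebor (2009)) gives the mean number of such crossings as the integral of the density at the level times the conditional mean speed. With (A.11), this yields
$$E[N;\mathcal R]\lesssim1+\frac L{\sqrt m}\int_IE\Big[\sum_gq_g\Lambda_g;\ \text{round}\Big]\frac{d\lambda}\lambda, \tag{A.21}$$
where
$$q_g=2p\bar\Phi(L_g),\qquad\Lambda_g=|v^*|_g+L_g\frac{|A_g^TB_gv^*|}{\|A_g\|}.$$
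The inner expectation refers to a matrix with $p-1$ columns. We show that its upper limit is $\lesssim k^3m^2$, with a domination that is uniform in $a$.

**An integral over bases.** Suppose $n_e\ge1$ features have type $e$, where $\sum n_e=d$. Let $M_0$ be the matrix of the $d$ forms $v\mapsto\tilde X_j^TB_ev$ on $\mathcal V_0$. Apply the multivariate Rice formula to the equations $\tilde X_j^TB_e\alpha=2\lambda$. The inner expectation in (A.21) is at most
$$\sum_{(n_e)}\int\prod_e\frac1{n_e!}\Big(\frac{2p\phi(L_e)}{\|A_e\|}\Big)^{n_e}\Big(1-\frac qp\Big)^{p-1-d}E\Big[|\det M_0|\sum_gq_g\Lambda_g;\ \mathcal O\Big]\,d\alpha. \tag{A.22}$$
The integral is over an $o(1)$ neighborhood of $\alpha^0$ in $\alpha^0+\mathcal V_0$. Inside it, $\tilde X_j$ is $L_eA_e/\|A_e\|$ plus the projection of a standard Gaussian $Z_j$ on $A_e^\perp$. The event $\mathcal O$ requires (A.20) to have a positive solution with $\beta_e=1/\kappa_++o(1)$.

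Let $k_2=\binom k2$. The $k_2$ forms $v\mapsto\langle A_e^0/r,B_ev\rangle$ are independent on $\mathcal V_0$. Indeed, by (A.2) they are multiples of symmetrized block sums, and an antisymmetric array of block sums can always equalize the column sums. Let $T\subset\mathcal V_0$ be their common kernel, of dimension $d'=d-k_2$. Let $J$ be their absolute determinant on the orthogonal complement of $T$ in $\mathcal V_0$.

Write $\alpha-\alpha^0=\delta/L+\delta'$ with $\delta\in T$ and $\delta'\perp T$, and use $\delta$ and the $q_e$ as coordinates. Uniformly in the neighborhood,
$$d\alpha\sim\frac{d\delta}{JL^{d'}}\prod_e\frac{r\,dq_e}{q_eL^2},\qquad\frac{2p\phi(L_e)}{\|A_e\|}\sim\frac{q_eL}r.$$
So each term of (A.22) is asymptotic to
$$r^{-d'}\int\prod_e\frac{q_e^{n_e-1}}{n_e!}\Big(1-\frac qp\Big)^{p-1-d}E\Big[\frac{|\det M_0|}{JL^{k_2}}\sum_gq_g\Lambda_g;\ \mathcal O\Big]\,d\delta\prod_edq_e. \tag{A.23}$$

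**Domination.** Let $Z$ collect the $Z_j$. In $M_0$, subtract the first row of each type from the other rows of that type, and then divide these first rows by $L$. All entries become $O(1+\|Z\|)$. The equations for $v^*$ give $\Lambda_g\le(1+\|Z\|)\|v^*\|_g$. By Cramer's rule, $L^{-k_2}|\det M_0|\Lambda_g$ is therefore bounded by a polynomial in $\|Z\|$. Also, $(1-q/p)^{p-1-d}\le\exp(-\max_eq_e/2)$.

Expanding $\|A_e\|^2$ gives
$$\|\delta'\|=O\Big(L^{-2}\sum_e(1+|\log q_e|)\Big)+O(\|\delta\|^2/L^2).$$
By (A.2), the right side of (A.20) vanishes on $T$. Taking $v=\delta$ there gives $\|\delta\|=O(\|Z\|+L\|\delta'\|)$ on $\mathcal O$. Since $\|\delta\|/L=o(1)$, it follows that
$$\|\delta\|=O\Big(1+\|Z\|+\sum_e|\log q_e|\Big).$$
These bounds give an integrable majorant for (A.23).

**The limit.** Fix $\delta$, $(q_e)$ and $Z$. By (A.7), $(1-q/p)^{p-1-d}\to e^{-\sum q_e}$. Let $j_e$ be the first feature of type $e$. Let $\Gamma'$ be the matrix of the $d'$ forms $v\mapsto(Z_j-Z_{j_e})^TB_ev$ on $T$. The row operations above show that $|\det M_0|/(JL^{k_2})\to|\det\Gamma'|$.

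Let $P_T$ be the projection on $T$. On $T$, put $H_e=P_TB_e^TB_e$ and $H=\sum_eH_e$, which is positive definite. Restricted to $T$, the form of feature $j$ tends to $v\mapsto(B_e\delta/r+Z_j)^TB_ev$. Hence $\mathcal O$ eventually fails unless
$$-H\delta/r\in\sum_e\operatorname{conv}\{P_TB_e^TZ_j:\ j\text{ of type }e\}.$$
This is a sum of simplices whose dimensions add up to at most $d'$. The set of such $\delta$ has volume
$$\frac{r^{d'}|\det\Gamma'|}{\det H\prod_e(n_e-1)!}.$$

When $\det\Gamma'\ne0$, $v^*$ tends to the unique $v^\infty$ with $\chi(v^\infty)=1$ that is annihilated by the difference forms and lies in
$$T^+=\{v\in\mathcal V:\langle A_e^0,B_ev\rangle=0\text{ for all }e\}.$$
Further, $\Lambda_g\to\|v^\infty\|_g+|\bar Z_g^TB_gv^\infty|$, where $\bar Z_g$ is the mean of the $Z_j$ of type $g$. This mean is independent of the differences, so the limit has conditional expectation at most $2\|v^\infty\|_g$.

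Replace the differences by orthonormal contrasts. This gives a matrix $\Gamma$ with $n_e-1$ independent $N(0,H_e)$ rows for each $e$, and $(\det\Gamma')^2=(\det\Gamma)^2\prod n_e$. Integrating over the $q_e$, we find that the upper limit of (A.22) is at most
$$2E^*\sum_gn_g\|v^\infty\|_g,\qquad\text{where}\quad E^*[\,\cdot\,]=\sum_{(n_e)}\frac{E[(\det\Gamma)^2\,\cdot\,]}{\det H\prod_e(n_e-1)!}. \tag{A.24}$$

**Two moments.** For $d'$ independent, identically distributed rows in $\mathbb R^{d'}$, the mean squared determinant is $d'!$ times the determinant of their second moment matrix. Applied to a mixture of the laws $N(0,H_e)$, this gives
$$\sum_{(n_e)}\prod_e\frac{x_e^{n_e-1}}{(n_e-1)!}\,E(\det\Gamma)^2=\det\Big(\sum_ex_eH_e\Big). \tag{A.25}$$
So $E^*$ is expectation under a probability law. Under that law, $n_g-1$ has generating function $\det(\mathrm{Id}+(x-1)H^{-1}H_g)$. It is thus a sum of independent Bernoulli variables, and by symmetry its mean is $d'/k_2\le2m$. Hence $E^*\sum_gn_g^2\lesssim k^2m^2$.

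For the other factor we use the Cauchy–Binet argument known from volume sampling (Dereziński and Warmuth (2018)). Give $T^+$ the squared norm $\sum_e\|v\|_e^2$. Choose an orthonormal basis whose first $d'$ vectors span $T$, and extend $\Gamma$ to $d'+1$ columns accordingly. In this basis $H$ is the identity.

The matrix equal to $1$ on quiet cells and $-\kappa_-/\kappa_+$ on noisy cells lies in $T^+$. So the squared distance from $T$ to $T^+\cap\{\chi=1\}$ is $\lesssim k^2m$. By Cramer's rule, $(\det\Gamma)^2\sum_g\|v^\infty\|_g^2$ is this squared distance times the sum of the $d'+1$ squared maximal minors. By (A.25), applied to each coordinate hyperplane, each squared minor has total weight one. Therefore
$$E^*\sum_g\|v^\infty\|_g^2\lesssim(d'+1)k^2m\lesssim k^4m^2.$$

By Cauchy–Schwarz, (A.24) is $\lesssim k^3m^2$. Substituting in (A.21) gives
$$\limsup_{p\to\infty}E[N;\mathcal R]/L\lesssim k^3m^{3/2}\lesssim(nk)^{3/2}.$$
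Since $P(\mathcal R)\to1$, Markov's inequality proves Theorem 2. ∎

## References

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken.

Bach, E. and Huiberts, S. (2025). Optimal smoothed analysis of the simplex method. arXiv:2504.04197.

Borgwardt, K. H. (1987). *The Simplex Method: A Probabilistic Analysis*. Springer, Berlin.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233-248.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **42**, 488-499.

Dereziński, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.* **19**.

Gärtner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* **3**, 168-195.

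Goldman, A. J. and Tucker, A. W. (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*, 53-97. Princeton University Press.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* **1317**, 84-106.

Lee, Y., Lin, Y. and Wahba, G. (2004). Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *J. Amer. Statist. Assoc.* **99**, 67-81.

Li, Y. and Singer, Y. (2018). The well tempered Lasso. arXiv:1806.03190.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. arXiv:1205.0079.

Pang, H., Vanderbei, R., Liu, H. and Zhao, T. (2017). Parametric simplex method for sparse learning. arXiv:1704.01079.

Rudelson, M. and Vershynin, R. (2008). The least singular value of a random square matrix is $O(n^{-1/2})$. *C. R. Math. Acad. Sci. Paris* **346**, 893-896.

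Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. 28th Conference on Learning Theory*, 1683-1709.

Wang, L. and Shen, X. (2006). Multi-category support vector machines, feature selection and solution path. *Statist. Sinica* **16**, 617-633.

Yao, Y. and Lee, Y. (2014). Another look at linear programming for feature selection via methods of regularization. *Statist. Comput.* **24**, 885-905.

Zhu, J., Rosset, S., Hastie, T. and Tibshirani, R. (2003). 1-norm support vector machines. *Adv. Neural Inf. Process. Syst.* **16**.
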